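\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\hi}{\overline{\ell}}

\title{Locally minimax posterior concentration in high-dimensional linear models using an empirical correlation-adaptive prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For sparse linear regression, Liu, Yang, Bondell and Martin introduced an empirical correlation-adaptive prior and bounded its posterior concentration rate by the worst-case minimax rate, under conditions on the design and the hyperparameters. We change only the prior on configurations, and prove that the resulting posterior concentrates, for every design and at every coefficient vector, at the local minimax rate of that vector. The benchmark is a competitor who is told a neighborhood of the truth but whose noise standard deviation is $L$ times larger. Every $L>2$ is attainable, and for $L<2$ no procedure can succeed. Up to a constant, the local rate never exceeds the minimax risk of the given design, and it can be of smaller order. For the original prior, we remove the restriction on the hyperparameters and obtain a faster rate for strong signals.
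\end{abstract}

\section{Introduction}
\label{s:intro}

The setting of this paper is the Gaussian linear model
\[ Y = X\beta + \sigma\xi, \qquad \xi\sim\nm(0,I_n), \]
with a fixed $n\times p$ design $X$ of rank $R$ and a known $\sigma>0$. The true coefficient vector $\beta^\star$ has support $S^\star$ of unknown size $s^\star$, and $p$ may be far larger than $n$. The target is the mean response $X\beta^\star$, under squared Euclidean loss.

The worst case of this problem is well understood. For well-conditioned designs the minimax rate is $\sigma^2s^\star\log(ep/s^\star)$ (Raskutti et al., 2011). Posterior concentration at or near this rate is proved by Castillo et al.\ (2015) and Martin et al.\ (2017), and Gao et al.\ (2020) and Belitser and Ghosal (2020) obtain the rate, in oracle form, with no condition on $X$. The minimax rate for a particular design follows from the theory of Prasadan and Neykov (2024) for star-shaped sets. Less is known about an individual $\beta^\star$. Under a restricted eigenvalue condition, Feng and Zhang (2019) show that a sorted concave penalty attains $\sigma^2\{s^\star+w\log(p/s^\star)\}$, where $w$ is the number of small non-zero coefficients. For convex parameter sets, Neykov (2022) constructs an estimator that adapts to the local entropy at the true point. As Prasadan and Neykov (2024) note, that argument needs convexity, so it does not cover sparse means.

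Our starting point is the empirical correlation-adaptive prior (ECAP) of Liu et al.\ (2018). Their Theorem~1 assumes bounded sparse eigenvalues and gives the rate $\max\{q,s^\star\log(p/s^\star)\}$, where $q$ is of order $R\log p$ unless the prior penalizes model size heavily enough. This rate gains nothing from the correlations in $X$ or from the strength of the signal. We show that, with different configuration weights, the ECAP posterior gains from both as much as is possible: it attains the local minimax rate at every $\beta^\star$ and for every $X$, against a competitor whose noise level is multiplied by any $L>2$. We also show that the number $2$ cannot be lowered by any method. To our knowledge, neither statement was previously known, for posteriors or for point estimators. Section~\ref{s:model} describes the prior. Section~\ref{s:inf} states these two results, evaluates the local rate, and improves the rate for the original weights. All proofs are in the Appendix.

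\section{Model specification}
\label{s:model}

\subsection{The prior}

For a configuration $S\subseteq\{1,\ldots,p\}$, let $V_S$ be the column span of $X_S$, let $P_S$ be the projection onto it, and put $\hat y_S=P_SY$. The priors below charge only configurations for which $G_S=X_S^\top X_S$ is invertible, together with $S=\varnothing$. Given $S$, we keep the prior of Liu et al.\ (2018),
\begin{equation}
\label{eq:slab}
(\beta_S\mid S)\sim\nm\bigl(\phi\hat\beta_S,\ \sigma^2gk_SG_S^\lambda\bigr),\qquad k_S=\tr(G_S^{-1})/\tr(G_S^\lambda).
\end{equation}
Here $\hat\beta_S$ is the least squares estimator, $\phi\in[0,1]$, $g>0$ and $\lambda\in\RR$. With $d_{S,i}$ the eigenvalues of $G_S$, and $\alpha\in(0,1]$ the power on the likelihood, define
\[ v_{S,i}=\alpha gk_Sd_{S,i}^{\lambda+1},\qquad H_S=\prod_{i=1}^{|S|}(1+v_{S,i})^{1/2}. \]

The original prior on configurations of size $s\le R$ is
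\begin{equation}
\label{eq:old}
\pi_\lambda(S)\propto(cp^a)^{-s}\,
\frac{\det(G_S)^{-\lambda/(2s)}\,1\{\kappa(S)<Cp^r\}}{\sum_{|T|=s}\det(G_T)^{-\lambda/(2s)}\,1\{\kappa(T)<Cp^r\}},
\end{equation}
where $\kappa(S)$ is the condition number of $G_S$ and $a,c,r,C>0$. The fraction is read as $1$ if $s=0$, and as $0$ if every configuration of size $s$ is excluded.

Our replacement for \eqref{eq:old} uses the geometry of the set of $s$-sparse means,
\[ \Theta_s=\bigcup_{|S|=s}V_S,\qquad 0\le s\le R. \]
Since $s\le R$, the union is unchanged when restricted to full-rank $S$. Write $\BB(z,u)$ for the closed ball with center $z$ and radius $u$. Fix $\gamma>0$ and call a set $\net\subset\RR^n$ \emph{thin} if
\begin{equation}
\label{eq:thin}
|\net\cap\BB(z,u)|\le e^{\gamma u^2/\sigma^2}\quad\text{for all $z\in\RR^n$ and $u\ge0$.}
\end{equation}
For $1\le s\le R$, list distinct points $q_1,q_2,\ldots$ of $\Theta_s$ such that every point of $\Theta_s$ is within distance $\sigma$ of one of them. Cubic lattices of mesh $2\sigma/\sqrt s$ in the spaces $V_S$ will do. Go through the list, and keep a point exactly when adding it leaves the kept set thin. The resulting set $\net_s$ is thin and does not depend on $Y$. Put $\net_0=\{0\}$.

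Assign each $h\in\net_s$ to one full-rank $S$ with $|S|=s$ and $h\in V_S$, and let $\net(S)$ be the set of points assigned to $S$. The new empirical prior on configurations is
\begin{equation}
\label{eq:new}
\pi(S)\propto e^{-|S|}H_S\sum_{h\in\net(S)}\exp\Bigl\{-\frac{\alpha}{2\sigma^2}\|\hat y_S-h\|^2\Bigr\}.
\end{equation}
The sums are finite if $\gamma<\alpha/2$, by Lemma~\ref{lem:sum} below. There is no explicit penalty involving $p$. Instead, configurations that give similar fits must share a limited number of points.

Sharing mass among redundant models is the dilution principle of George (2010). Priors on nets go back to Ghosal et al.\ (2000), and growth conditions like \eqref{eq:thin} are used by Birg\'e (2006, 2015). What matters here is that $\net_s$ has no prescribed resolution. It is filled until \eqref{eq:thin} is saturated at some scale around every point, much as in the proof of Frostman's lemma, and each saturated ball then yields a local minimax lower bound.

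\subsection{The posterior distribution}

Multiplying the prior by the $\alpha$th power of the likelihood gives a posterior for $\beta$. We denote it by $\Pi^n$ under \eqref{eq:new} and by $\Pi^n_\lambda$ under \eqref{eq:old}.

Let $W_S$ be the symmetric $n\times n$ matrix that vanishes on $V_S^\perp$ and has eigenvalue $(1+v_{S,i})^{-1}$ on the $i$th left singular vector of $X_S$. Thus $0\preceq W_S\preceq P_S$. In the basis of these singular vectors, \eqref{eq:slab} gives $X_S\beta_S$ independent coordinates with variances $\sigma^2v_{S,i}/\alpha$. Normal conjugacy therefore gives the marginal likelihood
\begin{equation}
\label{eq:marg}
m(Y\mid S)\propto H_S^{-1}\exp\Bigl\{-\frac{\alpha}{2\sigma^2}\bigl(\|Y-\hat y_S\|^2+Q_S\bigr)\Bigr\},\qquad Q_S=(1-\phi)^2Y^\top W_SY,
\end{equation}
and the conditional posterior
\begin{equation}
\label{eq:cond}
(X\beta\mid S,Y)\sim\nm\bigl(\{P_S-(1-\phi)W_S\}Y,\ \sigma^2\alpha^{-1}(P_S-W_S)\bigr).
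\end{equation}
The posterior probability of $S$ is proportional to its prior weight times \eqref{eq:marg}.

\subsection{A motivating example}
\label{ss:example}

The weights \eqref{eq:old} can miss the simplest effect of collinearity. Suppose that all $p$ columns lie in one plane, with projection $P$. Then $PY$ has risk $2\sigma^2$ for every $\beta^\star$. Let $p\to\infty$ with $\|X\beta^\star\|^2=a\sigma^2\log p$. By \eqref{eq:old} and \eqref{eq:marg}, the odds against $S=\varnothing$ under $\Pi^n_\lambda$ are at most
\[ e^{\alpha\|PY\|^2/(2\sigma^2)}\sum_{s\ge1}(cp^a)^{-s}\le p^{-a/2+o_P(1)}. \]
So $\Pi^n_\lambda$ concentrates at $\beta=0$, where the loss is $a\sigma^2\log p$. By the results below, $\Pi^n$ with $\phi=1$ has loss of order $\sigma^2$.

\section{Posterior convergence properties}
\label{s:inf}

\subsection{Setup and assumptions}

Throughout, $1\le s^\star\le R$. Imagine a competitor who knows $s^\star$, knows that the mean lies within distance $u$ of $X\beta^\star$, and observes it with noise level $L\sigma$. The minimax risk of this competitor is
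\[ \risk(\beta^\star,u)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta_{s^\star}\cap\BB(X\beta^\star,u)}\E\|\hat\theta(\theta+L\sigma\xi)-\theta\|^2. \]
Reporting the center of the ball has risk at most $u^2$. For a fixed $\delta>0$, define the \emph{local minimax rate}
\begin{equation}
\label{eq:rate}
\eps(\beta^\star)=\sup_{u\ge0}\{\risk(\beta^\star,u)-\delta u^2\}.
\end{equation}
A ball contributes to \eqref{eq:rate} only if no estimator improves on the trivial bound $u^2$ by the factor $\delta$. The estimators in this definition may be tailored to $\beta^\star$ and $u$. Benchmarks that depend on the parameter in this way are in the spirit of Cai and Low (2015).

The only assumption in the main theorem concerns numerical constants.

\begin{asmp}
\label{asmp:const}
With $\bar\alpha=\min\{\alpha,1/2\}$,
\[ \frac1{2L^2}<\gamma<\frac{\bar\alpha(1-\bar\alpha)}2\qquad\text{and}\qquad0<\delta\le\frac1{32}\Bigl(1-\frac1{2\gamma L^2}\Bigr). \]
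\end{asmp}

If $\alpha\in[1/2,1]$, then suitable $\gamma$ and $\delta$ exist for \emph{every} $L>2$. One choice is $(L,\gamma,\delta)=(3,1/9,1/64)$. This range of $\alpha$ includes the ordinary likelihood and the value $0.999$ used by Liu et al.\ (2018).

For comparisons with earlier work, we say that $X$ satisfies the sparse Riesz condition $\mathrm{SRC}(m)$ if the eigenvalues of $n^{-1}G_S$ lie in a fixed interval $[\lo,\hi]\subset(0,\infty)$ whenever $1\le|S|\le m$.

\subsection{Rates under prediction error loss}

The main theorem allows an arbitrary mean $\mu=\E Y$; in the other theorems $\mu=X\beta^\star$. Let
\[ B_t=\{\beta\in\RR^p:\|X\beta-\mu\|^2>t\},\qquad b_\phi=(1-\phi)^2\|\mu\|^2. \]
The term $b_\phi$ accounts for shrinking the prior center, and it vanishes when $\phi=1$.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{asmp:const}, there is a constant $M=M(\alpha,\gamma,L)$ such that, for all $n$, $p$, $X$, $\mu$, $\beta^\star$ and $x\ge0$,
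\[ \E_\mu\{\Pi^n(B_{Mt})\}\le3e^{-x},\qquad t=\eps(\beta^\star)+\|\mu-X\beta^\star\|^2+b_\phi+\sigma^2x. \]
This remains true if $\lambda$ and $g$ depend on $S$ and on the data.
\end{thm}

\begin{proof}
Given in Appendix~\ref{ss:p1}.
\end{proof}

Take $\mu=X\beta^\star$ and $\phi=1$. Since $\eps(\beta^\star)\gtrsim\sigma^2$ by Theorem~\ref{thm:value}(a) below, integrating over $x$ gives
\[ \E_{\beta^\star}\int\|X\beta-X\beta^\star\|^2\,\Pi^n(d\beta)\lesssim\eps(\beta^\star)\qquad\text{for all $X$ and $\beta^\star$}, \]
and by Jensen's inequality the posterior mean obeys the same bound.

One consequence is that this single posterior inherits every slowly varying risk bound of every estimator. Suppose that some estimator, at noise level $L\sigma$, has risk at most $\psi(\theta)^2$ at each $\theta\in\Theta_{s^\star}$, where $\psi\ge0$ has Lipschitz constant $\sqrt{\delta/2}$. Then $\risk(\beta^\star,u)\le2\psi(X\beta^\star)^2+\delta u^2$, and so $\eps(\beta^\star)\le2\psi(X\beta^\star)^2$.

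Theorem~\ref{thm:main} is a statistical guarantee only. We do not claim that the weights \eqref{eq:new} can be computed efficiently.

\subsection{Sharpness of the factor two}

The competitor's extra noise is unavoidable, and Theorem~\ref{thm:main} reaches the critical amount.

\begin{thm}
\label{thm:two}
Let $0<L<2$. There are $c_L>0$, designs $X$ with $p=2^{n-1}$ columns of equal norm, and finite sets $F_n$ of $1$-sparse vectors, with the following properties.
\begin{enumerate}
\item[(a)] For every $\delta>0$ and all large $n$, $\ \max_{\beta^\star\in F_n}\eps(\beta^\star)\le7\sigma^2$.
\item[(b)] For every sequence of data-dependent distributions $\widetilde\Pi^n$ on $\RR^p$,
\[ \max_{\beta^\star\in F_n}\E_{\beta^\star}\{\widetilde\Pi^n(B_{\sigma^2n^{c_L}})\}\to1,\qquad n\to\infty. \]
\end{enumerate}
\end{thm}

\begin{proof}
Given in Appendix~\ref{ss:p2}.
\end{proof}

Part (b) covers all posteriors and all point estimators. Thus the local rate can be matched within a constant factor when $L>2$, whereas for $L<2$ every method loses a power of $n$ on some design. We do not settle the boundary case $L=2$. The construction exploits the gap between two familiar thresholds for selecting coordinates of a normal mean, one for missing few signals and one for making no errors; compare Butucea et al.\ (2018).

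\subsection{Size of the local rate}

Write $\Lambda=\log(ep/s^\star)$ and $\Delta(T)=\|(I-P_T)\mu\|^2$. Let $\risk^*$ be the minimax risk over all of $\Theta_{s^\star}$ at noise level $\sigma$. With $K=16L^2/\delta$, define
\begin{align*}
w&=\max\bigl\{|S^\star\setminus T|:\ |T|=s^\star,\ \Delta(T)\le K\sigma^2\Lambda\,|S^\star\setminus T|\bigr\},\\
w_A&=\bigl|\{j\in S^\star:\ n\beta_j^{\star2}\le A\sigma^2\Lambda\}\bigr|.
\end{align*}
The first is the largest number of true predictors that can be exchanged for others at little cost in fit; a related separation measure appears in Shen et al.\ (2012). The second counts the weak coefficients.

\begin{thm}
\label{thm:value}
Let $L>0$ and $0<\delta\le1/32$.
\begin{enumerate}
\item[(a)] For every design, $\ L^2\sigma^2s^\star/8\le\eps(\beta^\star)\le L^2\risk^*\le L^2\sigma^2\min\{R,\,56s^\star\Lambda\}$.
\item[(b)] For every design, $\ \eps(\beta^\star)\le L^2\sigma^2(40s^\star+16w\Lambda)$.
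\item[(c)] If $\mathrm{SRC}(2s^\star)$ holds and $\delta$ is small enough, depending only on $(L,\lo,\hi)$, then
\[ \sigma^2(s^\star+w_1\Lambda)\lesssim\eps(\beta^\star)\lesssim\sigma^2(s^\star+w_A\Lambda),\qquad A=2K/\lo, \]
with constants depending only on $(L,\lo,\hi)$.
\end{enumerate}
\end{thm}

\begin{proof}
Given in Appendix~\ref{ss:p3}.
\end{proof}

The assumptions of Liu et al.\ (2018) give $b_\phi=O(s^{\star2}/n)=o(s^\star)$. So part (a) and Theorem~\ref{thm:main}, with $x=s^\star\Lambda$, yield for $\Pi^n$ the conclusion of their Theorem~1 without the term $q$. With $\phi=1$, no assumption on $X$ is needed, and $\Pi^n$ attains both the rate of Gao et al.\ (2020) and the minimax rate of the given design. Part (b) extends the rate of Feng and Zhang (2019) to arbitrary designs.

The local rate can be of smaller order than all of these bounds. Let $s^\star=1$. Put half of the columns in a plane $V$, and let the rest be orthogonal to $V$ with pairwise cosines in $[-1/2,1/2]$. The second half forces $\risk^*\asymp\sigma^2\log p$, by (a) and (c) applied to those columns after normalization. Suppose the active column lies in $V$ and has a near duplicate, so that $w=1$, and that $\|X\beta^\star\|^2\ge56L^2\sigma^2\Lambda/\delta$. A ball around $X\beta^\star$ of radius $u<\|X\beta^\star\|$ meets $\Theta_1$ only inside $V$. For larger $u$ we have $\risk(\beta^\star,u)\le L^2\risk^*\le\delta u^2$. Hence $\eps(\beta^\star)\le2L^2\sigma^2$, while the upper bounds in (a) and (b) are of order $\sigma^2\log p$.

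\subsection{Rates for the original prior}

Section~\ref{ss:example} shows that Theorem~\ref{thm:main} fails for the weights \eqref{eq:old}. On well-conditioned designs, however, the unmodified posterior does better than was known.

\begin{thm}
\label{thm:old}
Fix any $\alpha\in(0,1)$, $\lambda\in\RR$ and $a,c,r,C,g,\lo,\hi>0$. There are $M$ and $p_0$, depending only on these constants, such that for $p\ge p_0$ and $x\ge0$,
\[ \E_{\beta^\star}\{\Pi^n_\lambda(B_{Mt})\}\le2e^{-x},\qquad t=\sigma^2(s^\star+w'\log p+x)+b_\phi, \]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\mathrm{SRC}(s^\star)$ holds and $w'=s^\star$;
\item[(b)] $\mathrm{SRC}((5+2/a)s^\star)$ holds and $w'=|\{j\in S^\star:n\beta_j^{\star2}\le M\sigma^2\log p\}|$.
\end{enumerate}
\end{thm}

\begin{proof}
Given in Appendix~\ref{ss:p4}.
\end{proof}

Case (a) uses the design condition of Liu et al.\ (2018) and removes $q$ for every $a>0$, including the value $a=0.05$ in their experiments. Case (b) gives the oracle rate $\sigma^2s^\star$ when all signals are strong and $b_\phi\lesssim\sigma^2s^\star$. The factors $\log p$ and $\log(p/s^\star)$ have the same order when $\log s^\star/\log p$ stays away from $1$. The proof in Liu et al.\ (2018) also needs this regime, since it bounds $\log\{(cp^a)^{s^\star}\}$ by a multiple of $s^\star\log(p/s^\star)$.

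\appendix

\section{Technical details}

By rescaling $Y$ and $\beta$, we take $\sigma=1$ throughout. The standard normal density and upper tail function are $\varphi$ and $\bar\Phi$.

\subsection{Preliminary lemmas}

For a projection $P$ of rank $d$, a vector $v$, and $0\le\tau<1/2$, Gaussian integration gives
\begin{equation}
\label{eq:mgf}
\E\,e^{\langle v,\xi\rangle+\tau\|P\xi\|^2}\le(1-2\tau)^{-d/2}\exp\Bigl\{\frac{\|v\|^2}{2(1-2\tau)}\Bigr\}.
\end{equation}
By Markov's inequality, each of the bounds
\begin{equation}
\label{eq:tails}
\|P\xi\|^2\le2d+4x,\qquad\langle v,\xi\rangle\le\tfrac12\|v\|^2+x
\end{equation}
therefore fails with probability at most $e^{-x}$.

The first lemma controls the posterior within a configuration. Its bound does not involve $\lambda$, $g$ or the conditioning of $G_S$.

\begin{lem}
\label{lem:cond}
For $y>0$ and $0<\tau<1/2$, the probability of $B_{4b_\phi+4y/\alpha}$ under \eqref{eq:cond} is at most
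\[ e^{-\tau y}(1-2\tau)^{-|S|/2}\exp\{\tau\Delta(S)+\tau\|P_S\xi\|^2\}. \]
\end{lem}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$. A draw from \eqref{eq:cond} can be written as
\[ X\beta-\mu=-(I-P_S)\mu-(1-\phi)W_S\mu+\{P_S-(1-\phi)W_S\}\xi+\alpha^{-1/2}(P_S-W_S)^{1/2}\xi'. \]
Since $0\preceq W_S\preceq P_S$ and $\alpha\le1$,
\[ \|X\beta-\mu\|^2\le4b_\phi+4\alpha^{-1}\{\Delta(S)+\|P_S\xi\|^2+\|P_S\xi'\|^2\}. \]
Apply the exponential Markov inequality in $\xi'$.
\end{proof}

\begin{lem}
\label{lem:sum}
If $\net$ is thin and $\gamma'>\gamma$, then $\sum_{h\in\net}e^{-\gamma'\|h-z\|^2}\le\gamma'/(\gamma'-\gamma)$ for all $z\in\RR^n$.
\end{lem}

\begin{proof}
The sum equals $\int_0^\infty\gamma'e^{-\gamma'y}\,|\net\cap\BB(z,\sqrt y)|\,dy$. Now use \eqref{eq:thin}.
\end{proof}

Next is a standard variational form of Fano's inequality; compare Zhang (2006).

\begin{lem}
\label{lem:fano}
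Let $F\subset\BB(z,u)$ be finite and non-empty, and let $\tau>0$. Suppose that $|F|^{-1}\sum_{h\in F}e^{-\tau\|h-z'\|^2}\le e^{-D}$ for all $z'\in\RR^n$. Then every estimator satisfies
\[ \max_{h\in F}\E\|\hat\theta(h+L\xi)-h\|^2\ge\tau^{-1}\{D-u^2/(2L^2)\}. \]
\end{lem}

\begin{proof}
Let $h$ be uniform on $F$ and independent of $\xi$. Let $\mathsf P$ be the law of $(h,h+L\xi)$ and $\mathsf Q$ that of $(h,z+L\xi)$, so that $\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le u^2/(2L^2)$. Under $\mathsf Q$, the estimator is independent of $h$. The Donsker--Varadhan inequality gives
\[ -\tau\,\E_{\mathsf P}\|\hat\theta-h\|^2\le\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)+\log\E_{\mathsf Q}e^{-\tau\|\hat\theta-h\|^2}\le u^2/(2L^2)-D.\qedhere \]
\end{proof}

The last lemma is the key step. It says that $\net_{s^\star}$ can be coarse near a point only if estimation near that point is hard.

\begin{lem}
\label{lem:net}
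If $\delta\le1/32$, then $\eps(\beta^\star)\ge L^2s^\star/8$. Under Assumption~\ref{asmp:const}, there is also $h_0\in\net_{s^\star}$ with $\|h_0-X\beta^\star\|^2\le M_0\,\eps(\beta^\star)$, where $M_0=M_0(\gamma,L)$.
\end{lem}

\begin{proof}
Write $s=s^\star$ and $\theta^\star=X\beta^\star$. Choose a full-rank $S$ of size $s$ with $\theta^\star\in V_S$, and an orthonormal basis $e_1,\ldots,e_s$ of $V_S$. The points $\theta^\star+L\sum_i\pm e_i$ lie in $\Theta_s\cap\BB(\theta^\star,L\sqrt s)$. Under independent uniform signs and noise level $L$, any rule gets each sign wrong with probability at least $\bar\Phi(1)>0.158$, and a wrong sign costs at least $L^2$. Hence $\eps(\beta^\star)\ge(0.158-\delta)L^2s\ge L^2s/8$.

For the second claim, take a listed point $q_i$ with $\|q_i-\theta^\star\|\le1$. There is a ball $\BB(z,u)$ containing $q_i$ such that $F=\net_s\cap\BB(z,u)$ satisfies
\[ |F|\ge\tfrac12e^{\gamma u^2}. \]
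Indeed, if $q_i$ was kept, take $z=q_i$ and $u=0$. If it was rejected, some ball contains $q_i$ and $N$ previously kept points, with $N+1>e^{\gamma u^2}$. Then $N\ge1$, so $2N>e^{\gamma u^2}$.

By Lemma~\ref{lem:sum}, we may apply Lemma~\ref{lem:fano} to $F$ with $\tau=2\gamma$ and $D=\gamma u^2-\log4$. Moreover $F\subset\Theta_s\cap\BB(\theta^\star,2u+1)$, and $(2u+1)^2\le8u^2+2$. Put $\eta=1-1/(2\gamma L^2)$, so that $\delta\le\eta/32$. Then
\[ \eps(\beta^\star)\ge\frac{\eta u^2}2-\frac{\log2}\gamma-\delta(8u^2+2)\ge\frac{\eta u^2}4-\frac{\log2}{\gamma}-1. \]
Together with $\eps(\beta^\star)\ge L^2/8$, this gives $8u^2+2\le M_0\,\eps(\beta^\star)$. Any $h_0\in F$ has the required property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ss:p1}

For $h\in V_S$ we have $\|Y-\hat y_S\|^2+\|\hat y_S-h\|^2=\|Y-h\|^2$. By \eqref{eq:new} and \eqref{eq:marg}, the posterior of $S$ is therefore the marginal of the discrete distribution
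\[ \pi^n(S,h)\propto\exp\bigl\{-|S|-\tfrac\alpha2\bigl(\|Y-h\|^2+Q_S\bigr)\bigr\},\qquad h\in\net(S). \]
Whatever the values of $\lambda$ and $g$,
\begin{equation}
\label{eq:Q}
0\le Q_S\le2b_\phi+2\|P_S\xi\|^2.
\end{equation}

Take $h_0$ from Lemma~\ref{lem:net}, and let $S_0$ be the configuration of size $s^\star$ to which it is assigned. Let $\mathcal E$ be the event that both bounds in \eqref{eq:tails} hold, with $P=P_{S_0}$ and $v=\mu-h_0$. Its complement has probability at most $2e^{-x}$. On $\mathcal E$,
\[ \|Y-h_0\|^2+Q_{S_0}\le\|\xi\|^2+\Gamma,\qquad\Gamma=2\|\mu-h_0\|^2+2b_\phi+4s^\star+10x. \]
Keeping only the term $(S_0,h_0)$ in the normalizing constant, we get, on $\mathcal E$,
\[ \pi^n(S,h)\le\min\Bigl[1,\ \exp\bigl\{s^\star-|S|+\tfrac\alpha2\Gamma+\alpha\langle\xi,h-\mu\rangle-\tfrac\alpha2\|h-\mu\|^2\bigr\}\Bigr]. \]
Next use $\min(1,z)\le z^{\bar\alpha/\alpha}$, a version of the square-root device of Barron and Cover (1991). Since $\bar\alpha/\alpha\in[1/2,1]$ and $\bar\alpha\le1/2$,
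\begin{equation}
\label{eq:pair}
1_{\mathcal E}\,\pi^n(S,h)\le\exp\bigl\{s^\star+\tfrac14\Gamma-\tfrac12|S|+\bar\alpha\langle\xi,h-\mu\rangle-\tfrac{\bar\alpha}2\|h-\mu\|^2\bigr\}.
\end{equation}

By Assumption~\ref{asmp:const}, we can fix $\tau=\tau(\alpha,\gamma)\in(0,1/2)$ so small that
\[ (1-2\tau)^{-1}\le e^{1/4}\qquad\text{and}\qquad\gamma':=\frac{\bar\alpha}2-\frac{\bar\alpha^2}{2(1-2\tau)}-\tau>\gamma. \]
Multiply \eqref{eq:pair} by the bound of Lemma~\ref{lem:cond}, use $\Delta(S)\le\|h-\mu\|^2$, and take expectations with \eqref{eq:mgf}. Summing over $(S,h)$ and applying Lemma~\ref{lem:sum} gives
\begin{align*}
\E_\mu\{1_{\mathcal E}\,\Pi^n(B_{4b_\phi+4y/\alpha})\}
&\le e^{s^\star+\Gamma/4-\tau y}\sum_{s=0}^Re^{-s/2}(1-2\tau)^{-s}\sum_{h\in\net_s}e^{-\gamma'\|h-\mu\|^2}\\
&\le\frac{5\gamma'}{\gamma'-\gamma}\,e^{s^\star+\Gamma/4-\tau y}.
\end{align*}
The right side equals $e^{-x}$ when $\tau y=s^\star+\Gamma/4+x+\log\{5\gamma'/(\gamma'-\gamma)\}$. By Lemma~\ref{lem:net},
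\[ 1\le s^\star\le8L^{-2}\eps(\beta^\star),\qquad\|\mu-h_0\|^2\le2\|\mu-X\beta^\star\|^2+2M_0\,\eps(\beta^\star). \]
So this $y$ satisfies $4b_\phi+4y/\alpha\le Mt$ for some $M=M(\alpha,\gamma,L)$. Adding the probability of $\mathcal E^c$ proves the bound. The parameters $\lambda$ and $g$ entered only through \eqref{eq:Q} and Lemma~\ref{lem:cond}, which hold pointwise for all their values, so they may depend on $S$ and $Y$.

\subsection{Proof of Theorem~\ref{thm:two}}
\label{ss:p2}

Choose $\nu,\nu'$ with $L<\nu'<2\nu<2$. Put $m=n-1$, $\varrho=\nu\sqrt{2\log m}$ and $\varrho'=\nu'\sqrt{2\log m}$. Index the coordinates of $\RR^n$ by $0,\ldots,m$, and let the columns of $X$ be
\[ x_\omega=(m^2,\varrho\omega),\qquad\omega\in\{-1,1\}^m. \]
Let $F_n$ be the standard basis of $\RR^p$, so that the corresponding means are the $x_\omega$.

\subsubsection*{Part (a)}

Fix $\omega$ and $u$. If $u^2\ge L^2n/\delta$, the observation itself has risk $L^2n\le\delta u^2$.

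Otherwise, consider any $\theta=tx_{\omega'}\in\Theta_1\cap\BB(x_\omega,u)$. Coordinate $0$ shows that $|t-1|\le u/m^2$. The point $\tilde\theta=(tm^2,\varrho\omega')$ thus satisfies $\|\theta-\tilde\theta\|\le u\varrho m^{-3/2}\le1$ for large $m$. If $\omega$ and $\omega'$ differ in $d$ places, it follows that $4\varrho^2d\le(u+1)^2$.

From $Y'=\theta+L\xi$, form the estimator $\hat\theta=(Y'_0,\varrho\hat\omega)$, where $\hat\omega_i=\omega_i$ if $\omega_iY'_i\ge\varrho-\varrho'$ and $\hat\omega_i=-\omega_i$ otherwise. The probability that $\hat\omega_i\ne\omega'_i$ is at most
\[ e_0=\bar\Phi\{(\varrho'-1)/L\}\ \text{ if }\omega'_i=\omega_i,\qquad e_1=\bar\Phi\{(2\varrho-\varrho'-1)/L\}\ \text{ if }\omega'_i\ne\omega_i. \]
We have $\varrho^2me_0\to0$ because $\nu'>L$, and $e_1\to0$ because $\nu'<2\nu$. Therefore
\begin{align*}
\E\|\hat\theta-\theta\|^2&\le L^2+2+8\varrho^2(me_0+de_1)\\
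&\le6+8\varrho^2me_0+4e_1(u^2+1)\le7+\delta u^2
\end{align*}
for large $m$, uniformly in $\omega$, $u$ and $\theta$. This proves (a).

\subsubsection*{Part (b)}

Draw $\omega$ uniformly, let $Y=x_\omega+\xi$, and draw $\beta$ from $\widetilde\Pi^n$. The set $I=\{i\ge1:|Y_i|\le1/\varrho\}$ has binomial size, with $m$ trials and success probability at least
\[ (2/\varrho)\,\varphi(\varrho+1/\varrho)=m^{-\nu^2-o(1)}. \]
Given $(Y,\beta)$, the $\omega_i$ are independent, with odds $e^{2\varrho Y_i}$ in favor of $+1$. For $i\in I$, each sign thus has conditional probability at least $(1+e^2)^{-1}$. At least one of $\pm\varrho$ is at distance $\varrho$ or more from $(X\beta)_i$. So the number of $i$ with $|(X\beta)_i-\varrho\omega_i|\ge\varrho$ stochastically dominates a binomial variable with mean $m^{1-\nu^2-o(1)}$.

With $c_L=(1-\nu^2)/2$, Chebyshev's inequality shows that $\|X\beta-x_\omega\|^2>n^{c_L}$ with probability tending to $1$. This probability is the average over $F_n$ of the expectations in (b), so their maximum also tends to $1$.

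\subsection{Proof of Theorem~\ref{thm:value}}
\label{ss:p3}

Write $s=s^\star$.

\subsubsection*{Parts (a) and (b)}

The lower bound in (a) is in Lemma~\ref{lem:net}. Since $\Theta_s$ is a cone, its minimax risk at noise level $L$ is $L^2\risk^*$, which bounds every $\risk(\beta^\star,u)$. Projection onto the column space of $X$ gives $\risk^*\le R$.

Fix $u$, and let $\mathcal T$ consist of the $T$ with $|T|=s$ and $\Delta(T)\le u^2$. The spaces $V_T$, $T\in\mathcal T$, cover $\Theta_s\cap\BB(X\beta^\star,u)$. For such $T$, the number $j=|S^\star\setminus T|$ satisfies either $j\le w$ or $Kj\Lambda<u^2$. In both cases
\[ j\Lambda\le y:=w\Lambda+u^2/K. \]
At most $\binom sj\binom pj$ configurations have a given $j$, and $\binom pj\le(p/s)^js^j/j!\le e^{j\Lambda+s}$. Hence $|\mathcal T|\le(2e)^se^y$.

Let $\hat\theta$ be a least squares estimator over $\bigcup_{T\in\mathcal T}V_T$, and let the true mean $\theta$ belong to this union. Then $\|\hat\theta-\theta\|^2\le2L\langle\xi,\hat\theta-\theta\rangle$. So $\|\hat\theta-\theta\|\le2L\max_{T\in\mathcal T}\|P'_T\xi\|$, where $P'_T$ projects onto $V_T+\RR\theta$, a space of dimension at most $2s$. Jensen's inequality and \eqref{eq:mgf} give
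\[ \E\|\hat\theta-\theta\|^2\le16L^2\log\sum_{T\in\mathcal T}\E\,e^{\|P'_T\xi\|^2/4}\le16L^2\log(2^s|\mathcal T|)\le L^2(40s+16y). \]
As $16L^2/K=\delta$, this proves (b). The same argument with all $T$ of size $s$, $y=s\Lambda$ and $L=1$ gives $\risk^*\le56s\Lambda$, which completes (a).

\subsubsection*{Part (c)}

If $|T|=s$, then $\Delta(T)\ge n\lo\|\beta^\star_{S^\star\setminus T}\|^2$. Suppose $w\ge1$, and let $T$ attain the maximum in its definition. The average of $n\beta_j^{\star2}$ over $S^\star\setminus T$ is then at most $K\Lambda/\lo$, so at least half of these terms are at most $A\Lambda$. Thus $w\le2w_A$, and the upper bound follows from (b).

For the lower bound, let $J$ be the set counted by $w_1$, and put $k=|J|$ and $m=\lfloor p/s\rfloor-1$. If $k=0$ or $m<16$, then $k\Lambda\le4s$ and (a) suffices. Otherwise $\log m\le\Lambda\le2\log m$. Choose $k$ disjoint blocks of $m$ indices outside $S^\star$. Let $\omega\in\{0,1\}^p$ range over the $m^k$ vectors that select one index from each block, and set
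\[ h_\omega=z+\varrho X\omega,\qquad z=X_{S^\star\setminus J}\,\beta^\star_{S^\star\setminus J},\qquad n\hi\varrho^2=L^2\log m. \]
These points lie in $\Theta_s$ and satisfy
\[ \|h_\omega-z\|^2\le L^2k\log m,\qquad\|h_\omega-X\beta^\star\|^2\le(\hi+L^2)k\Lambda. \]

Given $z'\in\RR^n$, let $h_{\omega'}$ be the closest of these points. If $\omega$ and $\omega'$ differ in $d$ blocks, then
\[ \|h_\omega-z'\|^2\ge\tfrac14\|h_\omega-h_{\omega'}\|^2\ge\tfrac12n\lo\varrho^2d. \]
With $\tau=2\hi/(\lo L^2)$, we get $e^{-\tau\|h_\omega-z'\|^2}\le m^{-d}$, and the average of this over $\omega$ is at most $(2/m)^k$. By Lemma~\ref{lem:fano}, the minimax risk over the $h_\omega$ is at least
\[ \tau^{-1}k(\tfrac12\log m-\log2)\ge k\Lambda/(8\tau). \]
If $\delta\le\{16\tau(\hi+L^2)\}^{-1}$, it follows that $\eps(\beta^\star)\ge k\Lambda/(16\tau)$. Combining this with the lower bound in (a) finishes the proof.

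\subsection{Proof of Theorem~\ref{thm:old}}
\label{ss:p4}

Put $s=s^\star$, $\tau=\alpha(1-\alpha)/4$, $\zeta=2/(1-\alpha)$ and $\Omega=(\hi/\lo)^{|\lambda|/2}$. Choose $p_0$ so that, for $p\ge p_0$,
\[ \hi/\lo<Cp^r\qquad\text{and}\qquad2\zeta\le\zeta p^{a/2}\le cp^a\le p^{2a}. \]
For each size $k$ covered by the Riesz condition, no configuration is excluded, and the fraction in \eqref{eq:old} lies between $\Omega^{-1}\binom pk^{-1}$ and $\Omega\binom pk^{-1}$. Also, for any $\lambda$,
\[ \sum_iv_{S,i}=\alpha g\,\tr(G_S^{-1})\frac{\sum_id_{S,i}^{\lambda+1}}{\sum_id_{S,i}^\lambda}\le\alpha g|S|\kappa(S). \]
By concavity of the logarithm, $\log H_{S^\star}\le\frac s2\log(1+\alpha g\hi/\lo)$.

Let $\mathcal E=\{\|P_{S^\star}\xi\|^2\le2s+4x\}$, whose complement has probability at most $e^{-x}$. Compare a configuration $T$ with $S^\star$, using \eqref{eq:marg}, \eqref{eq:Q}, $H_T\ge1$ and $\|Y-\hat y_{S^\star}\|\le\|\xi\|$. On $\mathcal E$, the posterior probability of $T$ is at most
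\[ \frac{\pi_\lambda(T)}{\pi_\lambda(S^\star)}\,H_{S^\star}\,e^{b_\phi+2s+4x}\exp\bigl\{\tfrac\alpha2\|P_T\xi\|^2-\alpha\langle\xi,(I-P_T)\mu\rangle-\tfrac\alpha2\Delta(T)\bigr\}. \]
Multiply by the bound of Lemma~\ref{lem:cond} and take expectations. The vectors $P_T\xi$ and $(I-P_T)\xi$ are independent, and $1-2\tau\ge1-\alpha-2\tau\ge1/\zeta$. Hence
\begin{equation}
\label{eq:Z}
\E_{\beta^\star}\{1_{\mathcal E}\,\Pi^n_\lambda(B_{4b_\phi+4y/\alpha})\}\le H_{S^\star}e^{b_\phi+2s+4x-\tau y}Z,\qquad Z=\sum_T\frac{\pi_\lambda(T)}{\pi_\lambda(S^\star)}\zeta^{|T|}e^{-\tau\Delta(T)}.
\end{equation}
Choosing $y$ to make this bound equal to $e^{-x}$, we see that it suffices to prove $\log Z\lesssim s+w'\log p$.

For any $k_0\ge0$, the configurations with $|T|\ge k_0$ contribute to $Z$ at most
\begin{equation}
\label{eq:large}
\Omega\binom ps(cp^a)^s\sum_{k\ge k_0}\Bigl(\frac\zeta{cp^a}\Bigr)^k\le2\Omega\,p^{(1+2a)s-ak_0/2}.
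\end{equation}
Taking $k_0=0$ proves case (a).

In case (b), take $k_0=(4+2/a)s$, so that the right side of \eqref{eq:large} is $2\Omega$. Group the remaining $T$ by $J=S^\star\setminus T$ and $m=|T\setminus S^\star|$, and write $j=|J|$ and $k=s-j+m<k_0$. Each group has $\binom{p-s}m$ members. Since $|T\cup S^\star|\le(5+2/a)s$, each member has $\Delta(T)\ge n\lo\|\beta^\star_J\|^2$. Counting pairs of sets in two ways gives
\[ \binom ps\binom sj\binom{p-s}m=\binom pk\binom km\binom{p-k}j, \]
and hence $\binom ps\binom{p-s}m\binom pk^{-1}\le2^kp^j$. The group therefore contributes at most
\[ \Omega^2(2\zeta)^{k_0}p^j(cp^a)^{j-m}e^{-\tau n\lo\|\beta^\star_J\|^2}. \]
Summing over $m\ge0$ and $J\subseteq S^\star$,
\[ Z\le2\Omega+2\Omega^2(2\zeta)^{k_0}\prod_{i\in S^\star}\bigl(1+p^{1+2a}e^{-\tau n\lo\beta_i^{\star2}}\bigr). \]
If $M\ge(1+2a)/(\tau\lo)$, the product is at most $2^sp^{(1+2a)w'}$. So $\log Z\lesssim s+w'\log p$, with a constant that does not depend on $M$, and case (b) follows.

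\end{document}
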